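# Feature Priming in Random Order: A Hidden ℓ₁ Bound and Tight Distribution-Free Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature priming rescales each feature by a data-dependent score and then refits least squares. Xu, Fu, Zhang, and Tao (2026) proved that none of the three rules of Warmuth and Amid (2023) has logarithmic regret against a single target feature. Their upper bound, $4\min\{T,d\}$, also holds without priming. We ask whether any of these rules improves on plain least squares when the data are arbitrary but arrive in random order. Exactly one does.

On every design, the unit-power multivariate refit of a single feature has $\ell_1$ norm at most $d^{1/4}$. Its expected regret in random order is $O(\sqrt d\log d\log T)$. One i.i.d. distribution shows that this is tight, including both logarithms, for $d\le T\le\exp(d^{1/5})$. Univariate and Pearson priming remain linear in $\min\{T,d\}$ at every fixed power. For the multivariate rule with power $\alpha$, the dimension exponent is $1/(1+\alpha)$ when $\alpha\le1$ and jumps to one when $\alpha>1$. A second relevant feature also restores linear regret. With ridge in both stages, the $\ell_1$ bound becomes an oracle inequality with leading constant one. It gives random-order regret $\widetilde O(d^{1/4}\sqrt T)$ against the best single feature for arbitrary bounded labels.

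## 1 Introduction

Minimum-norm least squares can need a number of examples proportional to the dimension $d$ to learn a label that equals one of its features. Warmuth and Amid (2023) proposed a closed-form remedy: multiply each column by a univariate, Pearson, or multivariate least-squares score, and fit again. They reported faster learning and asked for regret bounds.

Xu et al. (2026) showed that all three rules have regret $\Omega(\min\{T,\sqrt d\})$, and that the univariate and Pearson rules have regret $\Theta(\min\{T,d\})$. Their only upper bound applies to every interpolating predictor, so it does not distinguish priming from no priming. Their witnesses are ordered sequences, while their experiments use both compiled and random orders. This suggests separating the choice of the data from the choice of its order:

> If an adversary chooses the examples but they are then shuffled, does any priming rule improve on plain least squares, and by how much?

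The multivariate rule does, for a reason that needs no assumption on the design. Its first-stage vector $p$ is an orthogonal projection of the target $e_1$, so $p_1=\|p\|_2^2$. When this number is large, the target is cheap in the primed geometry. When it is small, $p$ itself is cheap. In both cases the refit satisfies $\|w\|_1^2\le\sqrt d$. In random order, an interpolant of small $\ell_1$ norm predicts well even if it gives little weight to the target.

We determine the resulting regret up to a constant factor:
$$
\Theta(\sqrt d\,\log d\,\log T)\qquad\text{for }d\le T\le\exp(d^{1/5}).
$$
The upper bound uses a second property of the prime: after normalization, it has quadratic variation $O(\sqrt d)$ along any history. The lower bound uses coordinates whose primes count the unseen examples in a group. These counters expose the refit to about $\log d$ new groups whenever the sample size doubles.

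The guarantee singles out one rule and one power. Univariate and Pearson priming have linear regret on i.i.d. sign-valued data. Multivariate powers below one give a larger exponent, and every power above one gives linear regret. This includes the squared-prime variant. The guarantee extends to noisy labels under ridge regularization, but it does not extend to two relevant features.

## 2 Problem setup

Examples satisfy $x_t\in[-1,1]^d$ and $y_t\in[-1,1]$. Until Section 6, labels are realized by a sparse comparator, which is $e_1$ unless stated otherwise.

Given a history $(X,y)$, the base prime $p$ is one of the following.

1. **Univariate:** $p_i=X(:,i)^\dagger y$.
2. **Pearson:** $p_i$ is the empirical correlation of $X(:,i)$ and $y$. Undefined values receive any finite past-only fill.
3. **Multivariate:** $p=X^\dagger y$.

For a power $\alpha>0$, put $\pi_i=|p_i|^\alpha$, $D=\operatorname{diag}(\pi)$, and
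$$
w=D(XD)^\dagger y .
$$
Signs of primes do not affect $w$. If some interpolant is supported on $\operatorname{supp}(\pi)$, then $w$ minimizes $\sum_{\pi_i\ne0}w_i^2/\pi_i^2$ among such interpolants. Plain least squares corresponds to $\pi=\mathbf 1$.

Let $w_n$ be the coefficient fitted to the first $n$ examples, with $w_0=0$. Predictions are clipped to $[-1,1]$, and
$$
r_n=\mathbb E\bigl(\operatorname{clip}(x_{n+1}^\top w_n)-y_{n+1}\bigr)^2 .
$$
For realizable labels, the expected regret is $\sum_{n<T}r_n$.

A sequence is in *random order* if it is exchangeable. This covers i.i.d. samples and uniform permutations of a fixed list. The *random-order regret* of a rule is the supremum of its expected regret over realizable exchangeable sequences. By conditioning on the multiset of examples, it suffices to prove upper bounds for a permuted list. All our lower bounds use i.i.d. samples.

We use two results of Xu et al. (2026).

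- **Rank bound.** On realizable data, a clipped predictor that interpolates its history has regret at most $4\min\{T,d\}$.
- **Nuisance-interpolation obstruction.** Suppose that $y=Xe_1$, that $\pi_1=1$, and that the other primed columns interpolate $y$ with coefficients of squared norm at most $J$. Then, for any $h\in[-1,1]^{d-1}$, the two examples $((\sigma,h),\sigma)$, $\sigma=\pm1$, have average clipped loss at least $(1+J)^{-2}$.

The multivariate rule interpolates every realizable history, because $p$ is feasible. The other two rules interpolate $y=Xe_1$, provided the Pearson fill keeps the target prime nonzero when $y\ne0$. We assume this only when applying the rank bound.

We write $\ell_d=\ln(ed)$ and $\ell_T=\ln(eT)$, and use $\circ$ for the entrywise product. The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $\widetilde O$ hides powers of $\ell_d$ and $\ell_T$.

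## 3 A hidden ℓ₁ bound

Fix a history with $y=Xe_1$. The multivariate prime $p=X^\dagger Xe_1$ is the projection of $e_1$ onto the row space of $X$. Hence
$$
s:=\|p\|_2^2=p_1\in[0,1].
$$
Define $\varphi(s)=\min\{\sqrt d,1/s\}$, with $\varphi(0)=\sqrt d$. We call $q=\varphi(s)p$ the *normalized prime*. It satisfies $\|q\|_2^2=\min\{ds,1/s\}\le\sqrt d$.

**Lemma 1 (Hidden ℓ₁ bound).** *For every design $X$ and $0<\alpha\le1$, the power-$\alpha$ multivariate refit of $y=Xe_1$ satisfies*
$$
\|w\|_1^2\le d^{1/(1+\alpha)} .
$$
*At unit power, moreover, $w=q\circ z$ for some $z$ with $\|z\|_2\le1$.*

**Proof.** If $s=0$, then $w=0$. Otherwise the primed system has two explicit solutions, $e_1/s^\alpha$ and $(\operatorname{sign}(p_i)|p_i|^{1-\alpha})_i$. By Hölder's inequality, its minimum-norm solution $z^*$ and the primes satisfy
$$
\|z^*\|_2^2\le\min\{s^{-2\alpha},\,d^{\alpha}s^{1-\alpha}\},
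\qquad
\|\pi\|_2^2\le d^{1-\alpha}s^\alpha .
$$
Since $w=\pi\circ z^*$, Cauchy–Schwarz gives
$$
\|w\|_1^2\le\min\{d^{1-\alpha}s^{-\alpha},\,ds\}
\le(d^{1-\alpha}s^{-\alpha})^{\frac1{1+\alpha}}(ds)^{\frac\alpha{1+\alpha}}
=d^{\frac1{1+\alpha}} .
$$
At $\alpha=1$, the first bound reads $\|z^*\|_2\le\varphi(s)$. Take $z=\operatorname{sign}(p)\circ z^*/\varphi(s)$. ∎

The unit-power refit thus lies in an ellipsoid whose axes are given by $q$. This ellipsoid depends on the data, but its movement is limited.

**Lemma 2 (Quadratic variation).** *Along any sequence realized by $e_1$, the normalized primes satisfy*
$$
\sum_n\|q_{n+1}-q_n\|_2^2\le3\sqrt d .
$$

**Proof.** The row spaces are nested, so $s_n\le s_{n+1}$ and $p_n^\top p_{n+1}=s_n$. With $\varphi_n=\varphi(s_n)$, expansion gives
$$
\|q_{n+1}-q_n\|_2^2=s_n(\varphi_n-\varphi_{n+1})^2+(s_{n+1}-s_n)\varphi_{n+1}^2 .
$$
The function $\varphi$ is nonincreasing, and $s_n\varphi_n\le1$. The first term is therefore at most $\varphi_n-\varphi_{n+1}$, and these differences sum to at most $\sqrt d$. The second terms sum to at most $\int_0^1\varphi(s)^2\,ds\le2\sqrt d$. ∎

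## 4 The exact rate at unit power

We need a sampling inequality that charges less for a fixed ellipsoid than for an $\ell_1$ ball. Its proof, in Appendix A, uses the multiscale descent method of Burstein, Iosevich, and Krause (2026a,b), with a potential that combines the two geometries. Part (b) is used only in Section 6.

**Lemma 3 (Paired sampling).** *Fix $2h$ examples grouped into $h$ pairs. Let $H$ contain one member of each pair, chosen independently and uniformly.*

*(a) Fix $a\in\mathbb R^d$ and a set $I$ of $M$ of the examples. There is a random variable $Z\ge0$ with $\mathbb EZ\le1$ such that, simultaneously for all $v=a\circ z+f$ with $\|z\|_2\le1$,*
$$
\sum_{i\in I\cap H}\min\{4,(x_i^\top v)^2\}
\le C\sum_{i\in I\setminus H}(x_i^\top v)^2
+C\bigl(\|a\|_2^2+\ell_d\|f\|_1^2+1\bigr)\ln(M+2)+CZ .
$$

*(b) There is a random variable $Z\ge0$ with $\mathbb EZ\le2$ such that, simultaneously for all $v$, its total clipped losses on $H$ and $H^c$ satisfy*
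$$
L_H\le L_{H^c}+C\sqrt{\Lambda L_{H^c}}+C\Lambda,
\qquad
\Lambda=\ell_d\ln^2(eh)\,(\|v\|_1^2+1+Z).
$$

**Theorem 4 (Random-order upper bound).** *For all $d,T\ge1$, unit-power multivariate priming has random-order regret at most $C\sqrt d\,\ell_d\,\ell_T$.*

**Proof.** Fix a list and permute it uniformly. For $1\le n<T$, put
$$
h=h_n=\min\{\lceil n/2\rceil,\,T-n\},
\qquad\text{so that}\qquad
\sum_n\frac1{h_n}\le3\ell_T .
$$
Pair position $n-h+i$ with position $n+i$ for $1\le i\le h$. Condition on the first $n-h$ examples and on these unordered pairs. The examples in positions $n+1,\dots,n+h$ then form a set $H$ as in Lemma 3. By exchangeability, the unconditional expected loss of $w_n$ on $H$ is $hr_n$.

Let $I$ consist of the paired examples outside the span of the first $n-h$ inputs, and let $M=|I|$. Among any collection of vectors, at most $d$ lie outside the span of the others. Since $n-h+1\ge h$, exchangeability gives
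$$
\mathbb EM\le\frac{2hd}{n-h+1}\le2d . \tag{1}
$$
The vector $v=w_n-e_1$ is orthogonal to the first $n$ inputs. Thus $x_i^\top v=0$ for every paired example outside $I\cap H$.

Put $a=\mathbb Eq_n$ and $R=\|q_n-a\|_2^2$, where the expectation is over the whole permutation. Then $a$ is deterministic, $\|a\|_2^2\le\sqrt d$, and $R\le4\sqrt d$. By Lemma 1,
$$
v=a\circ z+f,\qquad f=(q_n-a)\circ z-e_1,\qquad\|f\|_1^2\le2R+2 .
$$
The clipped loss on an example is at most $\min\{4,(x^\top v)^2\}$. Lemma 3(a) therefore gives
$$
hr_n\le C\,\mathbb E\bigl[(\sqrt d+\ell_d(R+1))\ln(M+2)\bigr].
$$
Now use $\ln(M+2)\le\ln(4d)+(M+2)/(4d)$, together with (1), $R\le4\sqrt d$, and $\ell_d\le2\sqrt d$. This yields
$$
hr_n\le C\sqrt d\,\ell_d+C\ell_d^2\,\mathbb ER . \tag{2}
$$

It remains to bound the variance $\mathbb ER$. The vector $q_n$ is a function $q(S)$ of the uniformly random $n$-subset $S$ seen so far. Obtain $S'$ by swapping a uniform member of $S$ with a uniform nonmember. This walk on subsets has spectral gap $T/(n(T-n))$ (Diaconis and Shahshahani, 1987). Applying its Poincaré inequality to each coordinate gives
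$$
\mathbb ER\le\frac{n(T-n)}{2T}\,\mathbb E\|q(S)-q(S')\|_2^2 .
$$
Let $\Delta_n=\mathbb E\|q_{n+1}-q_n\|_2^2$. Comparing both $q(S)$ and $q(S')$ with $q(S\cup S')$ bounds the last expectation by $4\Delta_n$. Hence $\mathbb ER\le4h\Delta_n$, and (2) becomes
$$
r_n\le C\sqrt d\,\ell_d/h_n+C\ell_d^2\Delta_n .
$$
By Lemma 2 and $r_0\le1$, the regret is at most $C\sqrt d\,\ell_d(\ell_T+\ell_d)$. If $T\ge\sqrt d$, then $\ell_d\le2\ell_T$. If $T<\sqrt d$, the trivial bound $4T$ suffices. ∎

Both logarithms are incurred by the algorithm, and a single distribution forces them.

**Theorem 5 (Matching lower bound).** *For every sufficiently large $d$, there is a finitely supported distribution, realized by $e_1$, on whose i.i.d. samples unit-power multivariate priming satisfies*
$$
r_n\ge\frac{c\sqrt d\,\ln d}{n}
\qquad\text{for all }d^{4/5}\le n\le\exp(d^{1/5}).
$$
*Consequently, its random-order regret is $\Theta(\sqrt d\log d\log T)$ for $d\le T\le\exp(d^{1/5})$.*

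The distribution contains groups of zero-label Hadamard queries with geometrically decreasing probabilities. Each group has a counter coordinate, whose prime is of order $1/(U+\sqrt d)$, up to a common scale, when $U$ of its queries are unseen. While $U$ is large, this small prime keeps the refit out of the group's directions. Once $U$ falls to order $\sqrt d$, the refit uses those directions and errs on a constant fraction of the remaining queries.

By coupon collecting, each remaining query then has probability of order $(\log d)/n$. The probabilities are spaced so that some group is typically in this state at every $n$. Appendix B gives the construction and its analysis.

## 5 The rule, the power, and the sparsity all matter

On the paired Hadamard histories of Xu et al., the three rules return the same coefficient vector. Their random-order rates are nevertheless different.

**Theorem 6 (Classification of the powered rules).** *Fix $\alpha>0$, and let $T\ge1$ and $d\ge2$.*

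1. *Power-$\alpha$ univariate priming, power-$\alpha$ Pearson priming, and plain least squares have random-order regret $\Theta_\alpha(\min\{T,d\})$. The lower bound holds for every finite Pearson fill.*
2. *For $\alpha\le1$, the random-order regret of multivariate priming lies between $c_\alpha\min\{T,d^{1/(1+\alpha)}\}$ and $Cd^{1/(1+\alpha)}\ell_d^2\ell_T$.*
3. *For $\alpha>1$, it is $\Theta_\alpha(\min\{T,d\})$.*
4. *Against the comparator $(e_1+e_2)/2$, it is $\Theta_\alpha(\min\{T,d\})$ for every $\alpha>0$.*

Among all three rules and all fixed powers, the unit-power multivariate rule therefore uniquely minimizes the dimension exponent.

The failures can be traced to the proof of Lemma 1. Univariate and Pearson primes ignore redundancy among columns, so all $d$ primes can be of constant size. Above unit power, the certificate $|p_i|^{1-\alpha}$ becomes unbounded as $p_i\to0$. With two relevant features, the projection identity constrains only $p_1+p_2$, and one of the two primes can vanish. Appendix C turns these observations into i.i.d. lower bounds.

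## 6 Ridge extends the guarantee to arbitrary labels

We now allow any labels in $[-1,1]$ and regularize both stages. For $\lambda>0$, define
$$
p=\arg\min_v\bigl\{\|Xv-y\|_2^2+\lambda d\|v\|_2^2\bigr\},
$$
$$
z=\arg\min_v\bigl\{\|X(p\circ v)-y\|_2^2+\lambda\|p\|_2^2\|v\|_2^2\bigr\},
\qquad w=p\circ z,
$$
with $w=0$ if $p=0$. Each ridge parameter is $\lambda$ times the largest possible squared input norm at that stage.

**Lemma 7 (Oracle inequality).** *For every $X$, $y$, $\lambda>0$, and $j\in[d]$,*
$$
\|Xw-y\|_2^2+\lambda\|w\|_1^2\le\|Xe_j-y\|_2^2+\lambda\sqrt d .
$$

**Proof.** Let $F$ and $G$ be the optimal values of the first and second stages, and let $E=\|Xe_j-y\|_2^2$. By Cauchy–Schwarz, the left-hand side is at most $G$. The second-stage candidate $v=\mathbf 1$ gives $G\le F$. We may therefore assume $F>E$.

The residual $\varrho=y-Xp$ satisfies $X^\top\varrho=\lambda dp$ and $y^\top\varrho=\|\varrho\|_2^2+\lambda d\|p\|_2^2=F$. Hence
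$$
\lambda dp_j=F+(Xe_j-y)^\top\varrho
\ge F-\frac{E+\|\varrho\|_2^2}{2}
=\frac{(F-E)+\lambda d\|p\|_2^2}{2}.
$$
So $p_j>0$, and the AM–GM inequality gives $\|p\|_2^2/p_j^2\le\lambda d/(F-E)$. Using also the candidate $v=e_j/p_j$, we obtain
$$
G-E\le\min\Bigl\{F-E,\ \frac{\lambda^2d}{F-E}\Bigr\}\le\lambda\sqrt d .\qquad∎
$$

**Theorem 8 (Regret with arbitrary labels).** *For any exchangeable sequence and any $j\in[d]$, let $L_j=\mathbb E\sum_{t\le T}(x_{t,j}-y_t)^2$. The clipped two-stage ridge predictor satisfies*
$$
\sum_{n<T}r_n-L_j\le4\lambda\sqrt d\,\ell_T+C\ell_d\ell_T^3\Bigl(\frac{L_j}{\lambda}+\sqrt d\Bigr).
$$
*Given a bound $L\ge L_j$, the choice $\lambda=(1+L/\sqrt d)^{1/2}$ gives regret $\widetilde O(d^{1/4}\sqrt L+\sqrt d)$.*

The proof is in Appendix D. Taking $L=4T$, and using the trivial bound when $T<\sqrt d$, gives regret $\widetilde O(d^{1/4}\sqrt T)$ without knowledge of the noise level. For a shuffled list, $j$ may be the best feature in hindsight.

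## 7 Related work

Warmuth and Amid (2023) introduced the three rules and asked whether any has a competitive regret bound. Xu et al. (2026) refuted the sparse-logarithmic reading of that question. For the multivariate rule they proved bounds of order $\min\{T,\sqrt d\}$ and $\min\{T,d\}$ in adversarial order. Theorems 4 and 5 give a tight positive answer for the unmodified rule, with clipped predictions, in random order. We borrow their two-sign obstruction, and their idea of using zero-label queries that leave the first-stage prime fixed.

**Positive results for priming.** The closest upper bound we know is due to Warmuth, Kotłowski, Jones, and Amid (2024). They analyze least-squares priming followed by tuned ridge regression on stacked orthogonal designs, with Gaussian noise and at least $d$ examples. They leave general covariance structure for future work. Our bounds allow arbitrary bounded designs and are nontrivial well below $d$ examples, although they do not recover the fast noisy rate of that special model. Linear lower bounds for unprimed least squares and kernel methods are classical (Warmuth and Vishwanathan, 2005).

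**Reweighting and the ℓ₁ norm.** Unit-power multivariate priming is one step of FOCUSS (Gorodnitsky and Rao, 1997), started at the minimum-norm solution. The inequality $\|p\circ z\|_1\le\|p\|_2\|z\|_2$ underlies the equivalence of adaptive ridge and the Lasso (Grandvalet, 1998). That equivalence optimizes over the scaling. Lemmas 1 and 7 bound what is lost when the scaling comes from a single fit.

**Sampling inequalities.** Zhang (2002) derived covering numbers from mistake bounds. Haviv and Regev (2016) used multiscale level sets for restricted isometries, and Burstein, Iosevich, and Krause (2026a,b) control the cost of describing such levels by descent. Lemma 3 is a variant of these arguments, and we claim no novelty for its method. Part (b) is a paired form of the optimistic rates of Srebro, Sridharan, and Tewari (2010). Coupon collecting is a known source of logarithms for consistent learners (Auer and Ortner, 2007). The counters in Theorem 5 make this particular closed-form learner incur one.

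## 8 Scope and limitations

Our upper bounds hold in expectation, for clipped predictions, and require exchangeability. They make no claim about adversarial order. They also remain far above the logarithmic regret of multiplicative updates (Kivinen and Warmuth, 1997), as the lower bounds require.

At unit power, the rate is determined up to constants for $T\le\sqrt d$ and for $d\le T\le\exp(d^{1/5})$. We have not optimized the constants or the endpoints, and the dimension threshold in Theorem 5 is very large. For powers below one, a logarithmic gap remains. We do not prove that the dependence on $L$ in Theorem 8 is tight.

## 9 Conclusion

Multivariate priming improves on plain least squares in the worst case over shuffled data sets labeled by one feature. The identity $p_1=\|p\|_2^2$ confines the refit to an $\ell_1$ ball of radius $d^{1/4}$, and nested projections limit the movement of the prime. Together these facts give the tight rate $\sqrt d\log d\log T$. Every other rule and fixed power in the family has a larger dimension exponent. Under ridge regularization, the same two certificates give a regret bound for arbitrary bounded labels.

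## Appendix A. Proof of the paired sampling lemma

### A.1 Short descriptions at every accuracy

For $\beta\ge2$, the function $\frac12\|\theta\|_\beta^2$ is $(\beta-1)$-smooth with respect to $\|\cdot\|_\beta$ (see Ball, Carlen, and Lieb, 1994). Take $\beta=2+\ln d$, so that $\|x\|_\beta\le e\|x\|_\infty$. Define
$$
\psi(\theta)=\frac{\|a\circ\theta\|_2^2}{2\|a\|_2^2}+\frac{\|\theta\|_\beta^2}{2e^2\beta},
$$
omitting the first term if $a=0$. Then
$$
\psi(\theta+x)\le\psi(\theta)+x^\top\nabla\psi(\theta)+\|x\|_\infty^2 . \tag{3}
$$
For $v=a\circ z+f$ with $\|z\|_2\le1$, we have $\theta^\top v\le\|a\circ\theta\|_2+\|\theta\|_\beta\|f\|_1$. Consequently, for every $\theta$,
$$
\theta^\top v-\psi(\theta)\le\mathcal C:=\tfrac12\|a\|_2^2+\tfrac12e^2\beta\|f\|_1^2 . \tag{4}
$$

Start from $\theta=0$ and run stages $j=0,1,\dots$, with $\gamma_j=2^{-j}$. During stage $j$, as long as some $i\in I$ and sign $\sigma$ satisfy
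$$
\sigma x_i^\top(v-\nabla\psi(\theta))>\gamma_j,
$$
add $\sigma\gamma_jx_i/2$ to $\theta$. By (3), each such step increases the left-hand side of (4) by at least $\gamma_j^2/4$. Every stage therefore terminates, and the step counts $K_j$ satisfy $\sum_jK_j\gamma_j^2\le4\mathcal C$. At the end of stage $j$, the vector $v_j=\nabla\psi(\theta)$ obeys
$$
|x_i^\top(v-v_j)|\le\gamma_j\qquad(i\in I). \tag{5}
$$

Record each step by the letter $(i,\sigma)$, and the end of each stage by one additional letter. Let $\omega_j$ be the word recorded through stage $j$. This word determines $j$ and $v_0,\dots,v_j$ without reference to $v$. Its length is $\sum_{k\le j}(K_k+1)$, so
$$
\sum_j\gamma_j^2|\omega_j|=\frac43\sum_k(K_k+1)\gamma_k^2\le6(\mathcal C+1). \tag{6}
$$
Give each word that ends a stage the weight $\mu(\omega)=(4M+2)^{-|\omega|}$. The alphabet has $2M+1$ letters, so these weights sum to at most one.

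### A.2 Part (a)

A word $\omega$ ending stage $j$ determines the set $S(\omega)=\{i\in I:|x_i^\top v_j|>2\gamma_j\}$. Put
$$
Y(\omega)=|S(\omega)\cap H|-2|S(\omega)\setminus H| .
$$
The pairs are independent. A pair with zero, one, or two members in $S(\omega)$ contributes a factor $1$, $35/36$, or $2/3$ to $\mathbb E(3/2)^{Y(\omega)}$. Thus $Z=\sum_\omega\mu(\omega)(3/2)^{Y(\omega)}$ has mean at most one. Each summand is at most $Z$, so every word satisfies
$$
Y(\omega)\le3\bigl(|\omega|\ln(4M+2)+Z\bigr). \tag{7}
$$

Write $t_i=|x_i^\top v|$. By (5), the set $S(\omega_j)$ contains every $i\in I$ with $t_i>3\gamma_j$, and all its members have $t_i>\gamma_j$. For every $t\ge0$,
$$
\min\{4,t^2\}\le36\sum_j\gamma_j^2\mathbf 1\{t>3\gamma_j\},
\qquad
\sum_j\gamma_j^2\mathbf 1\{t>\gamma_j\}\le\tfrac43t^2 .
$$
Multiply (7) for $\omega_j$ by $\gamma_j^2$, sum over $j$, and apply these inequalities and (6). This proves part (a). ∎

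### A.3 Part (b)

Take $a=0$, $f=v$, and let $I$ contain all $M=2h$ examples. Define
$$
\rho_i=|\operatorname{clip}(x_i^\top v)-y_i|,
\qquad
\rho_{i,j}=\bigl(|\operatorname{clip}(x_i^\top v_j)-y_i|-\gamma_j\bigr)_+ ,
$$
with $\rho_{i,-1}=0$ and $\gamma_{-1}=2$. By (5), we have $\rho_i-2\gamma_j\le\rho_{i,j}\le\rho_i$ for all $j\ge-1$. The word $\omega_j$ determines the vector $\delta(\omega_j)$ with entries $\rho_{i,j}^2-\rho_{i,j-1}^2$, and
$$
\|\delta(\omega_j)\|_2^2\le64\gamma_j^2(L_H+L_{H^c}).
$$

Let $\sigma_i=1$ on $H$ and $\sigma_i=-1$ elsewhere. For fixed $\delta$, the quantity $\sigma^\top\delta$ is a Rademacher sum with variance at most $2\|\delta\|_2^2$. The standard sub-Gaussian moment bound shows that
$$
Z=\sum_\omega\mu(\omega)\exp\Bigl(\frac{(\sigma^\top\delta(\omega))^2}{8\|\delta(\omega)\|_2^2}\Bigr)
$$
has mean at most $\sqrt2$, with $0/0$ read as zero. Therefore
$$
(\sigma^\top\delta(\omega_j))^2\le512\gamma_j^2(L_H+L_{H^c})\bigl(|\omega_j|\ln(4M+2)+Z\bigr).
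$$
Telescope through $j_0=\lceil\log_2(2h)\rceil$. The remainder $\sum_i(\rho_i^2-\rho_{i,j_0}^2)$ is at most $8$. Cauchy–Schwarz over the $j_0+1$ stages and (6) give
$$
L_H-L_{H^c}\le8+C\sqrt{\Lambda(L_H+L_{H^c})}.
$$
Since $\Lambda\ge1$, solving this quadratic inequality for $L_H-L_{H^c}$ proves part (b). ∎

## Appendix B. Proof of the matching lower bound

### B.1 Examples as equations

Any homogeneous linear equation $x^\top(w-u)=0$ can be imposed by one example realized by the comparator $u$: scale $x$ into the cube and label it $x^\top u$. We therefore specify examples by equations. Both multivariate fits depend only on the resulting solution set. Unused coordinates are set to zero in every input and do not affect predictions.

Our multivariate constructions contain two coefficient blocks $\xi,\zeta\in\mathbb R^N$, where $N$ is a power of two. The equations involve these blocks only through their means $\bar\xi,\bar\zeta$ and the numbers $c_k=h_k^\top\xi$. Here the $h_k$ are distinct nonconstant rows of the Sylvester Hadamard matrix. For prescribed values of these quantities, the least norms are
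$$
\|\xi\|_2^2=N\bar\xi^2+\frac{\|c\|_2^2}{N},
\qquad
\|\zeta\|_2^2=N\bar\zeta^2 . \tag{8}
$$
They are attained at $\xi=\bar\xi\mathbf 1+N^{-1}\sum_kc_kh_k$ and $\zeta=\bar\zeta\mathbf 1$.

A *query* is the example with input $h_k$ on the $\xi$ block, zeros elsewhere, and label zero. The raw prediction on it is $c_k$, and observing it imposes $c_k=0$. All other examples are called *structural*.

### B.2 The construction

Let $b$ be the largest power of two with $3b^4\le d$. Set
$$
B=b^2,\quad N=b^4,\quad m=b^3,\quad
c_*=\frac1{30000},\quad\delta=\frac{c_*^2}{144},\quad K=\lfloor\delta b\rfloor .
$$
There are $K$ groups of $m$ queries, which is possible because $Km<N$. The coefficient vector is $w=(w_1,\xi,\zeta,\chi)$, where $\chi\in\mathbb R^K$ contains the counters. Write
$$
\kappa=1-w_1,\qquad A_g=\sum_{k\in\text{group }g}c_k,\qquad A=\sum_gA_g .
$$
For a small $\varepsilon>0$, the $K+2$ structural examples are
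$$
\bar\xi=b^{-3}\kappa,\qquad
\bar\zeta=\varepsilon(\kappa-A/B),\qquad
\chi_g=b^{-3}(\kappa-A_g)\quad(g\in[K]).
$$
All are homogeneous in $w-e_1$. For a given history, let $U_g$ be the number of unseen queries in group $g$, and put
$$
u_g=\frac{U_g}{B},\qquad\Phi=\sum_g\frac{u_g}{1+u_g(1+u_g)^2}.
$$

**Lemma 9 (Errors on a nearly exhausted group).** *There is an $\varepsilon>0$ with the following property. Suppose that a history contains every structural example and has $\Phi\le19$. Then every group with $u_g\in[1/2,5]$ contains at least $B/4$ queries on which the refit predicts at least $c_*/2$.*

**Proof.** *Step 1: the first-stage prime.* By (8), the parameters $(\kappa,c)$ of $p$ minimize
$$
(1-\kappa)^2+\frac{\kappa^2}{B}+\frac{\|c\|_2^2}{N}
+\sum_g\frac{(\kappa-A_g)^2}{NB}+N\varepsilon^2(\kappa-A/B)^2 ,
$$
with $c$ supported on the unseen queries. At $\varepsilon=0$, the minimizer has $c_k=\kappa/(U_g+B)$ on the unseen queries of group $g$. It also has
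$$
\kappa-A_g=\frac{\kappa}{1+u_g},
\qquad
\frac{1-\kappa}{\kappa}=\frac1B+\sum_g\frac1{N(U_g+B)} .
$$
Define reference primes on the four blocks by
$$
\pi^\circ=\Bigl(B^{-1},\ \ b^{-3}\mathbf 1,\ \ \varepsilon\mathbf 1,\ \ \bigl(b^{-3}/(1+u_g)\bigr)_g\Bigr).
$$
As $\varepsilon\to0$, the ratios $p_i/(\kappa\pi_i^\circ)$ converge to limits that differ from one by at most $K/N$, $K/b$, $K/B$, and $0$ on the respective blocks. For the second and third blocks, this uses $\sum_k|c_k|\le K\kappa$. All four errors are at most $\delta$. There are finitely many possible sets of unseen queries, so one $\varepsilon>0$ puts all ratios in $[1-2\delta,1+2\delta]$ for every such history.

*Step 2: the refit with reference primes.* Let $w^\circ$ minimize $Q(w)=N^{-1}\sum_i(w_i/\pi_i^\circ)^2$ over the interpolants. By (8), its parameters minimize
$$
(1-\kappa)^2+\kappa^2+\frac{\|c\|_2^2}{B}+(\kappa-A/B)^2
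+\sum_g\frac{(1+u_g)^2(\kappa-A_g)^2}{B^2}. \tag{9}
$$
After minimization over $c$, the terms following the first equal $\Gamma\kappa^2$ for some $\Gamma\ge0$. Testing $\kappa=1$, with $c_k=1/U_g$ on the unseen queries, gives $\Gamma\le2+K/B\le3$. Hence the minimizer has $\kappa=1/(1+\Gamma)\ge1/4$.

Put $\rho=\kappa-A/B$. Stationarity in (9) gives, for every unseen query in group $g$,
$$
c_k^\circ=\frac{\rho+(1+u_g)^2\kappa/B}{1+u_g(1+u_g)^2}.
$$
Summing over queries yields $A/B=\Phi\rho+\theta\kappa$, where $0\le\theta\le K/B\le1/2$. Thus
$$
\rho=\frac{\kappa(1-\theta)}{1+\Phi}\ge\frac1{160}.
$$
If $u_g\le5$, every unseen query in group $g$ consequently has $c_k^\circ\ge1/(160\cdot181)\ge c_*$.

*Step 3: the actual refit.* By Step 1, the actual refit $w$ satisfies
$$
Q(w)\le\Bigl(\frac{1+2\delta}{1-2\delta}\Bigr)^2Q(w^\circ)\le(1+9\delta)Q(w^\circ).
$$
Also $Q(w^\circ)\le Q(e_1)=1$. Bessel's inequality and the Pythagorean identity for $Q$ give
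$$
\frac{\|c-c^\circ\|_2^2}{B}\le B\|\xi-\xi^\circ\|_2^2
\le Q(w-w^\circ)=Q(w)-Q(w^\circ)\le9\delta .
$$
At most $36\delta B/c_*^2=B/4$ queries can therefore have $|c_k-c_k^\circ|>c_*/2$. The group has at least $B/2$ unseen queries, which proves the lemma. ∎

### B.3 The distribution

**Proof of Theorem 5.** Put $L=\ln b$, $\tau=2mL^2$, and $\lambda_g=(L/\tau)e^{-g/L}$. Give each query in group $g$ probability $1-e^{-\lambda_g}$. The total query probability is at most $m\sum_g\lambda_g\le mL^2/\tau=1/2$. Divide the remaining probability equally among the structural examples.

Fix $d^{4/5}\le n\le\exp(d^{1/5})$ and let $g_*=L\ln(n/\tau)$. For large $d$, we have $0<g_*\le K$. Writing $j=g-g_*$, we obtain
$$
\mu_g:=\mathbb Eu_g=be^{-n\lambda_g}=\exp\bigl(L(1-e^{-j/L})\bigr).
$$
Thus $\mu_g\le e^j$ for all $j$, and $\mu_g\ge e^{\min\{j,L\}/2}$ for $j\ge0$. Consider three events.

1. Every structural example has appeared. This fails with probability at most $(K+2)e^{-n/(2K+4)}$.
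2. Every $g\ge g_*$ has $|u_g-\mu_g|\le\mu_g/2$. The indicators of unseen queries are negatively correlated, so $\operatorname{Var}U_g\le\mathbb EU_g$. By Chebyshev's inequality, this event fails with probability at most $4K/B$.
3. The earlier groups satisfy $\sum_{g<g_*}u_g\le8$. The sum has mean at most $e/(e-1)<2$, so this fails with probability at most $1/4$.

For large $d$, all three events hold with probability at least $1/2$. Each summand of $\Phi$ is at most $\min\{u_g,u_g^{-2}\}$. On these events,
$$
\Phi\le8+4\sum_{g\ge g_*}\bigl(e^{-(g-g_*)}+1/b\bigr)\le19 .
$$
The group $g=\lceil g_*\rceil$ has $\mu_g\in[1,e]$, and hence $u_g\in[1/2,5]$. Each of its queries has probability at least $\lambda_g/2\ge L/(2en)$. Lemma 9 now gives
$$
r_n\ge\frac12\cdot\frac B4\cdot\frac{L}{2en}\cdot\frac{c_*^2}{4}
\ge\frac{c\sqrt d\,\ln d}{n}.
$$
For $T\ge d$, the sum of $1/n$ over $d^{4/5}\le n<T$ is $\Omega(\log T)$. Theorem 4 supplies the matching upper bound. ∎

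## Appendix C. Proof of the classification theorem

The upper bounds in parts 1, 3, and 4 follow from the rank bound. For part 2, use the pairing in the proof of Theorem 4, and apply Lemma 3(a) with $a=0$ and $f=w_n-e_1$. Lemma 1 and (1) give $h_nr_n\le Cd^{1/(1+\alpha)}\ell_d^2$. Summing over $n$ proves the stated bound.

For the lower bounds, we may assume that $T$ and $d$ exceed an absolute constant. Otherwise the all-ones example, which causes loss one in the first round, suffices.

### C.1 Univariate and Pearson primes

Let $N$ be the largest power of two below $d$, and let $h_1,\dots,h_{N-1}$ be the nonconstant Hadamard rows. Draw independent uniform signs $a_1,\dots,a_{N-1}$, which specify a distribution as follows. With probability $15/16$, take the input $(1,\mathbf 1)$. Otherwise take $(a_k,h_k)$ for a uniform $k$. Multiply the input by an independent uniform sign, and label it by its first coordinate.

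Fix $64\le n\le(N-1)/2$. By Markov's and Chebyshev's inequalities, the following two conditions hold together with probability at least $1/2$:

- at most $n/4$ observed examples use a nonconstant Hadamard row;
- the mean label has magnitude at most $1/4$.

Every active nuisance column then has mean product at least $1/2$ with the labels, and empirical covariance at least $1/4$. All active variances are positive and at most one. The univariate and Pearson nuisance primes therefore lie in $[1/4,1]$, and the target prime is one. The same is true for plain least squares. Filled Pearson values multiply only zero columns.

The vector $N^{-1}(\mathbf 1+\sum_{k\text{ seen}}a_kh_k)$ interpolates the history using nuisance columns alone, and has norm at most one. Its squared norm in the primed coordinates is at most $16^\alpha$.

With probability at least $1/32$, the next example uses an unseen index $k$. Its sign $a_k$ is then uniform given the history. The nuisance-interpolation obstruction shows that the average of $r_n$ over the signs $a$ is at least $(1+16^\alpha)^{-2}/64$. Sum over $n$, and fix signs for which the sum is at least its average. This proves part 1. ∎

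### C.2 Multivariate primes

Use the conventions of Appendix B.1, with $N$ the largest power of two satisfying $2N+2\le d$. There are $m<N$ queries, and we now write $A=m^{-1}\sum_kc_k$. For $w=(w_1,\xi,\zeta)$ and $\kappa=1-w_1$, the two structural examples are
$$
\bar\xi=\beta(\kappa+\eta^2A),\qquad\bar\zeta=\eta\beta(\kappa-A), \tag{10}
$$
where $\beta,\eta>0$. Put $\sigma=N\beta^2(1+\eta^2)$ and $\nu=N^2\beta^2/m$. We specify $\beta$ by choosing $\nu$.

Suppose that the structural examples have appeared and that $U\ge m/2$ queries are unseen. By (8), the first stage minimizes
$$
(1-\kappa)^2+\sigma(\kappa^2+\eta^2A^2)+\|c\|_2^2/N .
$$
Its solution has $c=0$ and is proportional to $(\sigma,\beta\mathbf 1,\eta\beta\mathbf 1)$. Up to a positive factor, the second-stage objective is therefore
$$
\Omega(1-\kappa)^2+\nu(\kappa+\eta^2A)^2+\nu\eta^{2-2\alpha}(\kappa-A)^2+\frac{\|c\|_2^2}{m},
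\qquad
\Omega=\frac{N}{m^{1+\alpha}\nu^\alpha(1+\eta^2)^{2\alpha}} .
$$
Every unseen query receives the prediction $mA/U$, so the last term equals $(m/U)A^2$. Minimizing over $A$ gives
$$
A=\kappa\,\frac{\nu(\eta^{2-2\alpha}-\eta^2)}{\nu\eta^4+\nu\eta^{2-2\alpha}+m/U}. \tag{11}
$$
Minimizing over $\kappa$ then gives $\kappa=\Omega/(\Omega+\Gamma)$, where testing $A=0$ shows that $0\le\Gamma\le\nu(1+\eta^{2-2\alpha})$.

**Powers at most one.** Take $m=\lfloor N^{1/(1+\alpha)}\rfloor$, $\nu=1$, and $\eta=2$. Then $\Omega\ge1/25$ and $\Gamma\le5$, so $\kappa\ge1/126$. Equation (11) gives
$$
|A|\ge\tfrac2{11}(1-4^{-\alpha})\kappa . \tag{12}
$$

**Powers above one.** Take $m=N/2$ and $\nu=\eta^{2\alpha-2}$. As $\eta\to0$, we have $\Omega\to\infty$ and $\Gamma\le2$. Hence $\kappa\to1$ and $A\to1/(1+m/U)\ge1/3$, uniformly over $m/2\le U\le m$. Fix $\eta$ small enough that $A\ge1/4$.

**Two relevant features.** Take $m=\lfloor N/80\rfloor$, $\nu=1$, and $\eta=2$. Then $\sigma=5m/N\le1/16$, so the equation $a^2+a/2+\sigma=0$ has a real root $a$. Add a coordinate $w_2$, redefine $\kappa=1-2w_2$, and add to (10) the structural example
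$$
w_1=\tfrac12+a\kappa .
$$
All equations are homogeneous in $w-(e_1+e_2)/2$. The first stage now minimizes
$$
(\tfrac12+a\kappa)^2+\tfrac14(1-\kappa)^2+\sigma(\kappa^2+\eta^2A^2)+\|c\|_2^2/N .
$$
By the choice of $a$, its minimizer has $c=0$ and $\kappa=1$. Thus $p_2=0$, while $p_1=-\sigma/a\ne0$. The zero prime forces $w_2=0$, and hence $\kappa=1$, in the refit. Equations (11) and (12) then hold with $\kappa=1$, for every $\alpha>0$.

**Sampling.** In each case, divide probability $1/2$ equally among the two or three structural examples, and probability $1/2$ equally among the queries. For $3\le n\le m/2$, all structural examples have appeared with probability at least $1/36$, and $U\ge m/2$ always holds. The next example is an unseen query with probability at least $1/4$. Its clipped loss is at least $\min\{1,A^2\}$, so $r_n\ge c_\alpha$. Summing gives regret $\Omega_\alpha(\min\{T,m\})$, which proves parts 2–4. ∎

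## Appendix D. Proof of the ridge regret bound

Use the pairing from the proof of Theorem 4, and apply Lemma 3(b) to $w_n$. Put $V=\|w_n\|_1^2+1+Z$ and $\Lambda_0=\ell_d\ell_T^2$, so that $\Lambda\le\Lambda_0V$. Applying AM–GM to the square-root term gives
$$
L_H\le\Bigl(1+\frac{C\Lambda_0n}{\lambda h}\Bigr)\Bigl(L_{H^c}+\frac{\lambda h}{n}V\Bigr).
$$
The coefficient $w_n$ is symmetric in the first $n$ examples, and clipping cannot increase loss. Therefore $\mathbb EL_{H^c}\le(h/n)\,\mathbb E\|Xw_n-y\|_2^2$, where $(X,y)$ is the history of length $n$.

Exchangeability also gives $\mathbb EL_H=hr_n$ and $\mathbb E\|Xe_j-y\|_2^2=nL_j/T$. Lemma 7 and $\mathbb E(1+Z)\le3$ now yield
$$
r_n\le\Bigl(1+\frac{C\Lambda_0n}{\lambda h_n}\Bigr)\Bigl(\frac{L_j}{T}+\frac{4\lambda\sqrt d}{n}\Bigr).
$$
Sum over $1\le n<T$, using $\sum_n1/n\le\ell_T$ and $\sum_n1/h_n\le3\ell_T$. Adding $r_0\le1$ proves Theorem 8. ∎
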